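# When is the non-backtracking threshold exact? Cyclic clusters in percolation and epidemics on finite networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing places the percolation and epidemic threshold of a network at $1/\mu$, where $\mu$ is the largest eigenvalue of the non-backtracking matrix. Here we identify a transition that this value governs, and determine exactly when it is accurate. We study the cyclic cluster of a node, formed by the open non-backtracking circuits through it. For epidemics with a fixed infectious period the degrees are arbitrary. For bond percolation we need $(k_{\max}-1)/\mu^2$ bounded away from $1$ from below, and the constant $1$ is optimal. Below $1/\mu$, all cyclic clusters have bounded mean size. Above it, some node has a cyclic cluster of size at least of order $(p\mu)^2$, with probability bounded below. For sequences with $\mu$ bounded away from $1$, the size diverges immediately above $1/\mu$ if and only if $\mu$ is insensitive to weakening the nodes that carry a critical number of short loops. In connected networks, failure therefore requires the principal eigenvector to keep a finite weight on such nodes, of which overlapping hubs are an example. We also bound from below, by the message-passing order parameter, the probability that a node with a tree-like open neighborhood lies in a cluster with many cycles. The results do not concern giant components of linear size.

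## Introduction

The largest eigenvalue $\mu$ of the non-backtracking (NB) matrix [1] is the growth rate of the number of walks that never reverse their previous step. Message passing predicts that bond percolation and susceptible-infected-removed (SIR) epidemics have their threshold at $p=1/\mu$ [2,3]. Counting NB walks overestimates connection probabilities, so it gives bounds only below this value [3]. The harder question is what must happen above it.

Pastor-Satorras and Castellano [4] tested the prediction on 109 real networks. They found that the NB centrality [5] often localizes on a dense core or on a set of overlapping hubs. In such cases $1/\mu$ appears to mark a first, localized transition, and the giant cluster may form much later. Refs. [6,7] develop this picture. Ref. [8] shows that message passing can predict transitions that do not occur. Hiraoka [9] has proposed, with numerical support, that it detects clusters with several cycles.

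Rigorous results above the threshold are known for infinite trees [10], regular expanders of large girth [11] and dense graphs [12]. Long cycles are known to appear above the inverse of a large minimum degree [13]. The closest general result is due to Christoph, Morawski and Wigderson [14]: if $\Lambda$ is the largest adjacency eigenvalue, a cluster with $\Omega(\Lambda)$ nodes appears above $1/\Lambda$. This is informative for large $\Lambda$, and the cluster may be a single star. Their sharpest statements need $k_{\max}\ll\Lambda^2$, where $\Lambda$ and $\mu$ are asymptotically equal. They show with complete bipartite graphs that the behavior changes at $k_{\max}\asymp\Lambda^2$.

We treat also the regimes in which the two eigenvalues differ, namely bounded degrees and large hubs. We assume no randomness or expansion of the network, and we obtain a necessary and sufficient condition for $1/\mu$ to be the exact threshold for cyclic clusters.

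A network is a finite simple graph $G$ containing a cycle, with degrees $k_i$ and maximum degree $k_{\max}$. Each edge $ij$ gives two arcs, $i\to j$ and $j\to i$. The *successors* of $j\to i$ are the arcs $i\to l$ with $l\ne j$. Given edge weights $w_e>0$, the weighted NB matrix has entries

$$B(w)_{j\to i,\;i\to l}=w_{il}\qquad(l\neq j),$$

and zeros elsewhere. Its spectral radius is $\rho(w)$, and $\mu=\mu(G)=\rho(1)\ge1$. The weight of a walk is the product of the weights of its steps.

A *loop* at $v$ is an NB walk of positive length from $v$ to $v$. Its first and last edges may coincide. A *lasso* at $v$ is a loop that follows a path from $v$ (the stem, possibly empty), goes once around a cycle meeting the stem only at its end, and returns along the stem. The *cycle rank* of a connected graph is its number of edges, minus its number of nodes, plus one.

## Results

### Cyclic clusters

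We consider two models with parameter $p\in[0,1]$.

* In the **bond model**, each edge is open independently with probability $p$. A *circuit* at $v$ is an open cycle through $v$.
* In the **SIR model**, each arc is open independently with probability $p$. This is the transmission digraph of an epidemic with a fixed infectious period [15]. A *circuit* at $v$ is a lasso at $v$ all of whose arcs are open.

The set of nodes reached from $v$ has the same law in both models, because exploring it tests each edge at most once. Its size cannot be controlled by $\mu$, since attaching leaves to a node does not change $\mu$.

We therefore study the *cyclic cluster* $K_v$, the graph formed by the edges of all circuits at $v$. We write $|K_v|$ for its number of edges. In the bond model, $K_v$ is the union of the open biconnected components containing $v$, bridges excluded. In the SIR model it lies inside the strongly connected component of $v$.

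### Theory for arbitrary networks

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for every network and every $0<\epsilon\le1$.*

*(a) If $p\mu\le1-\epsilon$, then in both models $\mathbb E|K_v|\le 6\epsilon^{-3}$ for every node $v$.*

*(b) If $p\mu\ge1+\epsilon$, then in the SIR model some node $v$ satisfies*

$$\mathbb P\big(|K_v|\ge c\,\epsilon^2(p\mu)^2\big)\ge c\,\epsilon^3 .$$

*The same holds in the bond model provided that*

$$k_{\max}-1\le \frac{\mu^2}{1+\epsilon}. \tag{1}$$

The proof is in Method M4. Thus, under these hypotheses, $1/\mu$ is the correct scale however strongly the principal eigenvector is localized. Condition (1) holds for all regular graphs of degree at least three. For small $\epsilon$ it also holds for most of the networks tabulated in Ref. [4], including `Zhishi` and `Web Stanford`.

### Localization and exactness of the threshold

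Let $N_\ell(v)$ be the number of loops of length $\ell$ at $v$. For an integer $g\ge1$, define

$$L_g(v)=\sum_{\ell\le g}N_\ell(v)\,\mu^{-\ell},\qquad Z_g=\{v: L_g(v)\ge 1/g\}.$$

The nodes of $Z_g$ are those whose short loops still have appreciable weight at $p=1/\mu$. Let $\mu_g$ be the NB spectral radius obtained by giving weight $1/2$ to the edges touching $Z_g$, and weight $1$ to the others.

**Theorem 2.** *Fix $0<\alpha\le1$, and let $G_n$ be any sequence of networks with $\mu\ge1+\alpha$. Consider either the SIR model, or the bond model under the additional assumption $k_{\max}-1\le\mu^2/(1+\alpha)$. The following are equivalent.*

*(i) The threshold $1/\mu$ is exact: for every $\epsilon\in(0,\alpha]$, at $p=(1+\epsilon)/\mu$,*

$$\lim_{k\to\infty}\ \liminf_{n\to\infty}\ \max_v\ \mathbb P(|K_v|\ge k)>0 .$$

*(ii) For every fixed $g$, $\ \mu_g/\mu\to1$ as $n\to\infty$.*

*Suppose they hold, and fix $\epsilon\in(0,\alpha]$ and $k$. For all large $n$ there is a node $v$ with the following property. For each $p\ge(1+\epsilon)/\mu$, with probability at least $c\epsilon^3$, there is a circuit at $v$ longer than $k$, the cycle rank of $K_v$ exceeds $k$, and*

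$$\mu(K_v)>\frac{p\,\mu}{1+\epsilon}. \tag{2}$$

*Suppose they fail. Then for some $\epsilon>0$, $\max_v\mathbb E|K_v|$ stays bounded at $p=(1+\epsilon)/\mu$ along a subsequence.*

The two directions are proved in Methods M5 and M6.

Condition (ii) is tied to the principal eigenvector. If $G$ is connected and $\mu>1$, then $\mu$ is a simple eigenvalue. Let $f\ge0$ be its eigenvector, and define edge centralities $\pi_{ij}\propto f_{i\to j}f_{j\to i}$, normalized to sum to one. Writing $\pi(Z)$ for the total centrality of the edges touching $Z$, we have (Method M5)

$$\mu_g/\mu\ \ge\ 2^{-\pi(Z_g)} . \tag{3}$$

**Corollary.** *For connected networks satisfying the hypotheses of Theorem 2, the threshold $1/\mu$ is exact unless $\limsup_n\pi(Z_g)>0$ for some $g$.*

### Characteristic subgraphs

*Networks of diverging girth.* Here $Z_g$ is eventually empty, so (ii) holds for any degree sequence and any amount of localization.

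*Large cliques and dense cores.* Method M1 gives

$$L_g(v)\le g\,\frac{k_v}{\mu^2}\Big(1+\frac{k_{\max}}{\mu^2}\Big)^{g}. \tag{4}$$

Hence (ii) holds when $k_{\max}=o(\mu^2)$. In that regime, localization on a core does not displace the first transition. When $k_{\max}=O(\mu^2)$, only nodes with degree of order $\mu^2$ can violate (ii).

*Overlapping hubs.* Take $m$ hubs sharing $K\ge m\ge3$ leaves, so that $\mu^2=(m-1)(K-1)$ [4]. A hub has $N_4\,\mu^{-4}\ge1/(m-1)$. If $m$ is bounded, every edge touches $Z_g$ for large $g$, and $\mu_g=\mu/2$. Together with Eq. (4), this shows that the threshold is exact if and only if $m\to\infty$.

For $m=3$, a leaf other than $v$ can belong to $K_v$ only if it has open links to two different hubs. So $\mathbb E|K_v|=O(1+(p\mu)^2)$, and the power of $p\mu$ in Theorem 1(b) is optimal.

*Reflecting trees.* Fix $d\ge2$. Take the complete $d$-ary tree of depth $L^2$, attach a separate cycle of length $L$ at each leaf, and let $L\to\infty$. The root carries at least $d^{L^2}$ loops of length $2L^2+L$. Lemma 1 below then gives

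$$k_{\max}-1=d\le(1+o(1))\mu^2 .$$

The girth diverges, so (ii) holds. Yet in the bond model $\mathbb P(K_v\neq\emptyset)\le p^L$ for every $v$. Therefore $\mu^2/(1+\epsilon)$ in Eq. (1) cannot be replaced by $(1+o(1))\mu^2$, in either theorem. The distant cycles allow NB walks to turn around and retrace their steps.

### Application to the message-passing order parameter

Let $m_{i\to j}$ be the largest solution in $[0,1]$ of the message-passing equations [2], and let $\theta_v(p)$ be the predicted percolation probability:

$$m_{i\to j}=1-\prod_{l\sim j,\ l\ne i}(1-p\,m_{j\to l}),\qquad \theta_v=1-\prod_{j\sim v}(1-p\,m_{v\to j}).$$

The next result concerns ordinary bond clusters and needs no degree condition.

**Theorem 3.** *Let $G$ be any network, $0<\epsilon\le1$ and $p'=(1+\epsilon)^2p<1$. In the bond model at $p'$, let $\xi_g(v)$ be the probability that the ball of radius $g$ around $v$ in its open cluster contains a cycle. Then, for all $v$, $g$ and $k$,*

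$$\mathbb P_{p'}(\text{the cluster of }v\text{ has cycle rank}\ge k)\ \ge\ \theta_v(p)-\frac6\epsilon\Big[\xi_g(v)+4^k(1+\epsilon)^{-g}\Big].$$

*Moreover, $\max_v\theta_v(p)\ge1-1/(p\mu)$ when $p\mu>1$.*

The proof is in Method M7. For nodes with tree-like open neighborhoods, and up to a small change of $p$, this proves one half of the interpretation proposed in Ref. [9].

The other half fails node by node, even at large girth. Join a central node by $K=d^{3L}$ disjoint paths of length $L$ to $K$ disjoint cycles of length $L$, where $d\ge2$. Summing over excursions from the center gives $2(K-1)\mu^{-3L}=1-\mu^{-L}$, so $\mu\to d$ as $L\to\infty$. For $d^{-3/2}<p<d^{-1}$, all $\theta_v$ eventually vanish. However, the number of cycles in the cluster of the center is binomial with mean $(d^3p^2)^L\to\infty$.

## Discussion

Our results give a precise form to the observation of Ref. [4] that $1/\mu$ signals a first transition. They also separate the two kinds of localization found there. A large core, in the absence of hubs of degree comparable to $\mu^2$ or larger, leaves the threshold for cyclic clusters at $1/\mu$. A bounded number of overlapping hubs replaces it by a crossover on the same scale. Theorem 2 shows that, under its hypotheses, nodes rich in short loops are the only obstruction.

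The theorems have limits. They give a cyclic cluster at one node with probability bounded below, not with probability tending to one. The size obtained just above the threshold diverges without a good rate, and where Ref. [14] also applies, its bound on the size of ordinary clusters is stronger. Nothing here locates the second transition, at which a cluster of linear size appears.

## Methods

### M1. Counting loops

**Lemma 1.** *If $\rho(w)\le r$ and $w_e\le r$ for all $e$, then the loops of length $\ell$ at any node have total weight at most $3\ell r^\ell$. In particular, $N_\ell(v)\le3\ell\mu^\ell$.*

*Proof.* Let $M_\ell$ be the maximum of this weight over all nodes, so $M_1=M_2=0$. Fix $v$ and split its edges into two classes $I$ and $J$.

Loops that leave through $I$ and return through $J$ can be concatenated freely without backtracking. The total weight of NB walks grows at rate $\rho(w)$, so those of length $\ell$ weigh at most $r^\ell$. Averaging over a uniformly random split, the loops with different first and last edges weigh at most $4r^\ell$.

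Let $a_e$ be the weight of the loops of length $\ell$ that begin and end with the edge $e$. Then $a_e\le r^2M_{\ell-2}$. Let $a_I$ and $a_J$ be the sums over the two classes. Loops from these classes can be concatenated alternately, so $a_Ia_J\le r^{2\ell}$. A greedy split has $|a_I-a_J|\le\max_e a_e$, and hence $a_I+a_J\le2r^\ell+r^2M_{\ell-2}$.

Thus $M_\ell\le6r^\ell+r^2M_{\ell-2}$, and induction completes the proof. ∎

We also use the following count. A connected graph of cycle rank at most $k$ has at most $2^k$ cycles. After one cycle is contracted, at most $2^k$ paths join two given nodes, because any two such paths differ by an element of the cycle space. So **the graph has at most $4^k$ lassos at a given node, up to orientation**.

To prove Eq. (4), let $A$ and $D$ be the adjacency and degree matrices. By the Ihara–Bass formula [16], $r^2I-rA+D-I$ is nonsingular for $r>\mu$. It is positive definite for large $r$, hence positive semidefinite at $r=\mu$. Testing it on the principal eigenvector of $A$ gives $\Lambda\le\mu+k_{\max}/\mu$. Now use $N_\ell(v)\le(A^\ell)_{vv}\le k_v\Lambda^{\ell-2}$.

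### M2. A probabilistic bound on the NB eigenvalue

In this section and the next, the opening probability $p_e>0$ may depend on the edge. In the SIR model it applies to both arcs of $e$.

A *witness* for an increasing event is a set of open arcs that forces it. We need Gladkov's decision-tree version [17] of the van den Berg–Kesten (BK) inequality [18], and include its proof.

**Lemma 2.** *An algorithm queries arcs adaptively and stops with queried set $Q$. Let $\omega$ and $\omega'$ be two independent completions of the revealed configuration. Let $\mathcal A$ and $\mathcal A'$ be increasing events. The probability that they have witnesses $I$ in $\omega$ and $I'$ in $\omega'$, respectively, with $I\cap I'\cap Q=\emptyset$, is at most $\mathbb P(\mathcal A)\mathbb P(\mathcal A')$.*

*Proof.* Choose a query in the decision tree, of an arc $a$, after which the algorithm stops whatever the answer. Delete this query, so that $a$ becomes independent in the two completions. Condition on reaching this point and on all other arcs in both completions.

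If suitable witnesses avoiding $a$ exist, the event is certain both before and after the deletion. Otherwise its conditional probability before the deletion is $0$ or $p_a$. In the latter case there are suitable witnesses of which exactly one uses $a$, so afterwards the probability is at least $p_a$.

Deleting the queries one at a time therefore never decreases the probability. With no queries left, it equals $\mathbb P(\mathcal A)\mathbb P(\mathcal A')$. ∎

In the SIR model, let $\mathcal B_i$ be the event that there is an open loop at $i$, or that two open NB walks leave $i$ by different arcs and end at the same node. The following inequality is our main tool.

**Lemma 3.** *If $\mathbb P(\mathcal B_i)\le\zeta<1$ for every node $i$, then*

$$\rho(p)\le\frac{1+\sqrt{2\zeta}}{1-\zeta}.$$

*Proof.* Fix arcs $o$ and $a=(j\to i)$, and call the successors of $a$ *sources*. An arc $b$ *leads to* $o$ if some open NB walk has first arc $b$ and last arc $o$. Let $u(b)$ be the probability of this event, and let $Y$ be the number of sources that lead to $o$.

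*Step 1: $\mathbb P(Y\ge n+2)\le\zeta\,\mathbb P(Y\ge n)$ for $n\ge1$.* We split a spanning tree, as in Ref. [19]. Arrange the arcs leading to $o$ in a tree rooted at $o$, where the parent of an arc is the next arc on a shortest open walk to $o$.

Suppose $Y\ge n+2$. Take a deepest arc $b$ whose subtree, including $b$, contains at least two sources. Each child subtree of $b$ contains at most one source. There are two cases.

* If two child subtrees contain a source, they contain open walks from different sources to the tail of $b$.
* Otherwise $b$ is a source, and one child subtree contains an open walk from a source to the tail of $b$, which is $i$.

In both cases these child subtrees witness $\mathcal B_i$, and at least $n$ sources lead to $o$ without using them. The BK inequality gives the claim.

*Step 2: $\mathbb P(Y\ge2)\le\sqrt{2\zeta}\;\mathbb P(Y\ge1)$.* We adapt the proof of Gladkov's three-point inequality [17]. Run a depth-first search backwards from $o$. First query $o$, and put it on a stack if it is open. Then repeatedly query an unqueried predecessor of the top arc and push it if it is open. Pop the top arc when it has no unqueried predecessor. Stop when a source is pushed or the stack is empty.

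A source is found exactly when $Y\ge1$. In that case write the stack as $s_0=o,s_1,\dots,s_m$. The arc $s_m$ is the only queried open source. Let $q$ be the conditional probability that $Y\ge2$.

In a completion with $Y\ge2$, follow an open walk from a second source towards $o$, up to its first queried arc. That arc is open and has an unqueried predecessor, so it is still on the stack, say at position $t$. Thus a walk of unqueried open arcs runs from a source to a predecessor of $s_t$. Choose $t$ by a fixed rule.

Take two independent completions $\omega,\omega'$. By symmetry, with conditional probability at least $q^2/2$ both have $Y\ge2$ and their positions satisfy $t\ge t'$. On this event:

* In $\omega'$, the new walk followed by $s_{t'},\dots,s_0$ witnesses $Y\ge1$.
* In $\omega$, the new walk and the walk $s_m,\dots,s_{t+1}$ leave $i$ by different arcs and end at the tail of $s_t$. If $t=m$, the new walk is itself a loop at $i$. Either way we have a witness for $\mathcal B_i$.

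These witnesses share no queried arc. Lemma 2 gives $\frac12\mathbb E[q^2;\,Y\ge1]\le\zeta\,\mathbb P(Y\ge1)$. Since $\mathbb P(Y\ge2)=\mathbb E[q;\,Y\ge1]$, the Cauchy–Schwarz inequality gives the claim.

*Step 3.* Put $R=(1+\sqrt{2\zeta})/(1-\zeta)$. Summing the tail probabilities of $Y$, Steps 1 and 2 give

$$\sum_{b\text{ successor of }a}u(b)=\mathbb EY\le R\;\mathbb P(Y\ge1).$$

If $a\ne o$, the event $Y\ge1$ does not depend on the state of $a$, because a walk using $a$ can be restarted after its last use. Hence $u(a)=p_a\mathbb P(Y\ge1)$. If $a=o$, then $u(a)=p_a$. In both cases

$$p_a\sum_{b\text{ successor of }a}u(b)\le R\,u(a).$$

Summing over $o$ gives a strictly positive vector $U$ with $\mathrm{diag}(p)B(1)\,U\le R\,U$. The matrix $\mathrm{diag}(p)B(1)$ has the same spectral radius as $B(p)=B(1)\,\mathrm{diag}(p)$, so $\rho(p)\le R$. ∎

In particular, for $0<\tau\le1$,

$$\rho(p)\ge1+\tau\quad\Longrightarrow\quad\max_i\mathbb P(\mathcal B_i)\ge\tau^2/9. \tag{5}$$

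### M3. Producing a circuit

Given $0<\epsilon\le1$, set

$$\tau=\epsilon/10,\qquad p_0=(1+\tau)^2/\mu,\qquad p_1=(1+\tau)^3/\mu<(1+\epsilon)/\mu .$$

**Lemma 4.** *Suppose $\mu\ge1+\epsilon$, and let $0<w_e\le1$ satisfy $\rho(w)\ge\mu/(1+\tau)$. In the bond model assume also Eq. (1). With opening probabilities $p_1w_e$, some node has a circuit with probability at least $\tau^3/60$.*

*Proof.* Let $\psi$ be the largest probability of a circuit at a node, in the model under consideration, at $p_1w$. By Eq. (5), in the SIR model at $p_0w$ some node $i$ has $\mathbb P(\mathcal B_i)\ge\tau^2/9$. We bound the two parts of $\mathcal B_i$ in terms of $\psi$.

To *split* a node, replace it by two nodes $x,y$ and assign each of its edges to one of them by a fair coin. A path from $x$ to $y$ is a cycle through the original node. The probability that $x$ reaches $y$ is the same in the two models. For every split it is therefore at most $\psi$ at $p_1w$.

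*Two walks meet, and there is no open loop at $i$.* Neither walk returns to $i$. After splitting $i$, with probability at least $1/2$ the sets reached from $x$ and from $y$ intersect.

Fix the split, and let $C$ be the set reached from $x$. If $y\notin C$, let $C'$ be the set reached from $y$ without entering $C$. The pair $(C,C')$ has the law of the bond clusters of $x$ and $y$ at $p_0w$. Given this pair, $y$ reaches $C$ in the SIR model with probability $\phi(1)$, where

$$\phi(t)=1-\prod_{e\text{ between }C\text{ and }C'}(1-t\,p_0w_e).$$

In the bond model, raising $p_0$ to $p_1$ opens each closed edge with conditional probability at least $\tau p_0w_e$. This joins $C$ to $C'$ with probability at least $\phi(\tau)$, and $\phi(\tau)\ge\tau\phi(1)$ by concavity. If $y\in C$, the two nodes are already joined.

The reached sets therefore intersect with probability at most $\psi/\tau$. This part of $\mathcal B_i$ has probability at most $2\psi/\tau$.

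*There is an open loop at $i$.* We first check that the arcs of a loop contain a lasso. Stop the loop at its first return to $i$. If its first and last edges differ, its interior contains a directed path between two distinct neighbors of $i$, which gives a cycle. Otherwise its interior is a shorter loop avoiding $i$, and we use induction.

In the SIR model this part thus has probability at most $\psi$.

For the bond model, splitting a node shows that it lies on an open directed cycle with probability at most $4\psi$. A stem of length $n$ is open in both directions with probability at most $p_0^{2n}$, and the cycle of the lasso uses none of its arcs. By Eq. (1),

$$p_0^2(k_{\max}-1)\le\frac{(1+\tau)^4}{1+10\tau}\le1-2\tau .$$

The sum of $p_0^{2n}$ over all stems is therefore at most $1+p_0^2k_{\max}/(2\tau)\le1+1/\tau\le1.1/\tau$. This part then has probability at most $4.4\,\psi/\tau$.

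In both models $\tau^2/9\le6.4\,\psi/\tau$, so $\psi\ge\tau^3/60$. ∎

### M4. Proof of Theorem 1

In either model, a potential circuit of length $\ell$ is open with probability $p^\ell$. By Lemma 1,

$$\mathbb E|K_v|\le\sum_\ell3\ell^2(p\mu)^\ell\le6\epsilon^{-3}$$

when $p\mu\le1-\epsilon$. This proves (a).

For (b), take the node $v$ given by Lemma 4 with $w=1$. Obtain the configuration at $p_1$ from that at $p$ by keeping each open edge or arc independently with probability $q=p_1/p$. We call this *thinning*.

If $|K_v|=m$ at $p$, the adjacency spectral radius of $K_v$ is at most $\sqrt{2m}$. So there are at most $(2m)^{\ell/2}$ circuits of length $\ell$ at $v$. If $q\sqrt{2m}\le\tau/7$, one of them survives thinning with probability at most

$$\sum_{\ell\ge3}(\tau/7)^\ell\le\tau^3/120 .$$

Comparing with Lemma 4, with probability at least $\tau^3/120$ we have

$$|K_v|>\frac{\tau^2}{98q^2}\ge\frac{\tau^2(p\mu)^2}{180}.$$

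This proves (b) with $c=10^{-6}$. ∎

### M5. Proof of Theorem 2: sufficiency

For a node set $Z$, let $w^z$ equal $z$ on the edges touching $Z$ and $1$ elsewhere. Hölder's inequality, applied to sums over walks, shows that $\log\rho(w^z)$ is convex in $\log z$ [20]. For $Z=Z_h$ and integers $m\ge1$, this gives

$$\rho\big(w^{2^{-m}}\big)/\mu\ \ge\ (\mu_h/\mu)^m. \tag{6}$$

When $\mu$ is simple, its left eigenvector is $f$ with the arcs reversed. First-order perturbation theory then shows that the slope of this convex function at $z=1$ is $\pi(Z)$. The tangent line gives Eq. (3).

Now assume (ii), and fix $\epsilon\le\alpha$ and $k$. Put $b=(1+\tau)^3/(1+\epsilon)<1$. Choose successively $g\ge k$, $h\ge g$ and $z=2^{-m}$ so that

$$\sum_{\ell>g}3\ell\, b^\ell+2\cdot4^kb^g\le\frac{\tau^3}{240},\qquad \frac{(1+\epsilon)^g}{h}\le\frac{\tau^3}{240},\qquad 3g^2z\le\frac1h .$$

Let $w=w^z$ with $Z=Z_h$. By (ii) and Eq. (6), $\rho(w)\ge\mu/(1+\tau)$ for large $n$. Let $v$ be the node given by Lemma 4.

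With edge weights $w_e/\mu$, the loops at $v$ of length at most $g$ weigh at most $1/h$. For $v\notin Z_h$ this follows from the definition of $Z_h$. For $v\in Z_h$, the first edge has weight $z/\mu$, and Lemma 1 bounds the total by $3g^2z$.

At $p_1w$, a circuit of length at most $g$ therefore has probability at most $\tau^3/240$. So $v$ has a circuit longer than $g$ with probability at least $\tau^3/80$. By monotonicity, the same holds at the uniform parameter $p_1$.

Let $p\ge(1+\epsilon)/\mu$, and thin from $p$ to $p_1$ with $q=p_1/p\le b$. Consider the configuration at $p$.

* If $K_v$ is nonempty and violates Eq. (2), then $q\,\mu(K_v)\le b$. By Lemma 1 applied to $K_v$, a circuit longer than $g$ survives with probability at most $\sum_{\ell>g}3\ell b^\ell$.
* If $K_v$ has cycle rank at most $k$, the lasso count of Method M1 bounds this probability by $2\cdot4^kb^g$.

All three conclusions of the theorem thus hold with probability at least $\tau^3/80-\tau^3/240=\tau^3/120$. They imply (i). ∎

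### M6. Proof of Theorem 2: necessity

Suppose (ii) fails. Since $\mu\ge1+\alpha$, there are $g$ and $\beta>0$ such that $\max\{\mu_g,1\}\le(1-\beta)\mu$ along a subsequence. We show that lassos are then exponentially fewer than Lemma 1 allows. The argument inserts loops, in the spirit of Kesten's pattern theorem [21]. All constants below depend only on $g$ and $\beta$.

Choose $\kappa\in(0,1)$ with $4^\kappa(1-\beta)<1$. Consider the lassos $\gamma=(\gamma_0,\dots,\gamma_\ell)$ at a fixed node.

*Lassos with at most $\kappa\ell$ visits to $Z_g$.* At most $2\kappa\ell$ of their steps touch $Z_g$. By Lemma 1 with the weights that define $\mu_g$, their number is at most

$$3\ell\,[4^\kappa(1-\beta)]^\ell\mu^\ell .$$

*Lassos with more visits.* Put $\delta=1/(2g(g+1))$. Call a time $0<t<\ell$ *good* if $\sum_\sigma\mu^{-|\sigma|}\ge\delta$, where the sum is over the loops $\sigma$ at $\gamma_t$ of length at most $g$ that can be inserted at time $t$ without creating a backtrack.

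We claim that if $\gamma_t\in Z_g$ and $g\le t\le\ell-g$, there is a good time within distance $g/2$ of $t$.

Let $\sigma$ be a loop at $\gamma_t$ of length at most $g$. Either $\sigma$ or its reversal can be inserted, unless $\sigma$ begins and ends with the same edge and this is one of the two edges of $\gamma$ at time $t$. In that case remove the first and last steps of $\sigma$, move one step along $\gamma$ across that edge, and repeat. Since $\sigma$ does not backtrack, the direction of motion never changes.

We end, after a possible reversal, with an insertable loop at a time $t'$ with $|t'-t|\le g/2$. This map is at most two-to-one and does not decrease $\mu^{-|\sigma|}$. There are at most $g+1$ values of $t'$, and $L_g(\gamma_t)\ge1/g$. The claim follows.

For large $\ell$, each of these lassos therefore has at least $\kappa'\ell$ good times, where $\kappa'=\kappa/(2g+2)$. Set

$$\nu=\kappa'\delta\,2^{-3g^2-1},\qquad s=\lfloor\nu\ell\rfloor\ge1 .$$

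Choose $s$ distinct good times and insert one admissible loop at each. The result is a loop $\Gamma$ of length at most $(g+1)\ell$.

We bound the number of ways in which a given $\Gamma$ arises. Fix one of them, and consider the closed runs of at most $g$ consecutive steps of $\Gamma$. At most $2g^2s$ of these runs share a step with an inserted loop. The others are closed subwalks of the lasso. These are nested around its cycle, so there are at most $g$ of them. Any way of producing $\Gamma$ is determined by a subset of these at most $3g^2s$ runs. Hence there are at most $2^{3g^2s}$ ways.

Let $W\mu^\ell$ be the number of lassos under consideration. Summing $\mu^{-|\Gamma|}$ over all insertions and using Lemma 1,

$$W\Big(\frac{\kappa'\ell}{s}\Big)^s\delta^s\le2^{3g^2s}\cdot3(g+1)^2\ell^2 .$$

By the choice of $\nu$, this gives $W\le3(g+1)^2\ell^2\,2^{-s}$.

Combine the two cases, and use Lemma 1 for small $\ell$. There are constants $C$ and $\beta'>0$ such that every node has at most $C(1-\beta')^\ell\mu^\ell$ lassos of length $\ell$. Choose $\epsilon\le\alpha$ with $(1+\epsilon)(1-\beta')<1$. At $p=(1+\epsilon)/\mu$, in both models,

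$$\mathbb E|K_v|\le C\sum_\ell\ell\,[(1+\epsilon)(1-\beta')]^\ell$$

for all $v$, along the subsequence. By Markov's inequality, (i) fails. ∎

### M7. Proof of Theorem 3

Iterating the message-passing equations from $m=1$ shows that $\theta_v(p)$ is the probability that the root has an infinite cluster in percolation on the tree of NB walks from $v$. We use the covering coupling of Benjamini and Schramm [22].

Couple all parameters through independent uniform edge labels. Explore the cluster $C$ of $v$ at $p$, letting each discovered node in turn test its edges to undiscovered nodes. This gives an open spanning tree $T$ of $C$. Call the edges of $G$ inside $C$ but outside $T$ *chords*, and let $x$ be their number.

Copy each test to the tree of NB walks, and sample the remaining edges of that tree independently. Every untested edge leaving the copy of $T$ corresponds to a chord, and each chord occurs at most twice. If all these edges are closed, the cluster of the root is finite. Hence

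$$\theta_v(p)\le\mathbb E\min\{1,2px\}. \tag{7}$$

Let $r$ be the cycle rank of the cluster at $p'$. Then $r=r_0+J$, where $J$ counts the chords open at $p'$ and $r_0$ is the cycle rank with the chords removed. Put $p''=(1+\epsilon)p$.

Condition on the exploration and on all labels except those of the chords. The chord labels are independent, each uniform on $[0,1]$ or on $(p,1]$. So each chord is open at $p'$ with probability at least $p'-p\ge2\epsilon p$. Given that it is, it is open at $p''$ with probability at least $1/3$. If $r_0<k$, then

$$\mathbb P(J\ge1\mid J\le k-r_0)\ge\mathbb P(J=1\mid J\le1)\ge\frac{2\epsilon px}{1+2\epsilon px}\ge\frac\epsilon2\min\{1,2px\}.$$

Removing the conditioning,

$$\mathbb E\big[\min\{1,2px\};\,r<k\big]\le\frac6\epsilon\,\mathbb P(r\le k\text{ and the cluster at }p''\text{ contains a cycle}). \tag{8}$$

Now condition on the configuration at $p'$. Suppose that $r\le k$ and that the open ball of radius $g$ is a tree. Then the cluster contains at most $4^k$ lassos at $v$, up to orientation, each with more than $g$ edges. All edges of a given lasso remain open at $p''$ with probability at most $(1+\epsilon)^{-g}$. The probability on the right of Eq. (8) is thus at most $\xi_g(v)+4^k(1+\epsilon)^{-g}$. Together with Eq. (7), this proves the first assertion.

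Finally, keeping only the event that exactly one branch survives gives

$$m_{i\to j}\ge(1-\theta_j)\,p\sum_{l\sim j,\ l\ne i}m_{j\to l}.$$

Take an irreducible block of $B(1)$ with spectral radius $\mu$. If $p\mu>1$, the corresponding multitype branching process is supercritical, so $m>0$ on this block. Restricting the last inequality to the block gives $(1-\max_v\theta_v)\,p\mu\le1$. ∎
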